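# Optimal Constraint Sampling via Tangent Lagrangians for Nonconvex Bilevel Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameter optimization is a bilevel problem whose lower level can be replaced by $d$ stationarity constraints, one for each model parameter. Shi and Gu (2021) proposed sampling these constraints and analyzed the idea under convexity. However, in the standard nonconvex–strongly-convex setting, the best known bounds still amount to $O(d\epsilon^{-2})$ constraint evaluations for an $\epsilon$-stationary point. In this paper, we determine how much sampling can save. With $m$ hyperparameters, our doubly stochastic method uses

$$O\big(d\,\epsilon^{-3/2}+\sqrt{d\min\{m,d\}}\;\epsilon^{-2}\big)$$

constraint evaluations and $O(\epsilon^{-3})$ validation samples, without extra smoothness. We prove that no randomized algorithm improves this constraint count once $\epsilon^2m$ and $d$ exceed a multiple of $\log(d/\epsilon)$. In the same range, deterministic algorithms need $\Theta(d\epsilon^{-2})$ evaluations. Finally, when $d$ is exponentially larger than $m$, the count falls to $O(d\epsilon^{-4/3})$, and this exponent is also optimal.

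## Introduction

Regularization strengths, data weights and shared representations are commonly chosen by minimizing the validation loss of a trained model. When there are many such hyperparameters, gradient-based methods are the usual choice (Pedregosa 2016; Franceschi et al. 2017). Each of their updates involves all $d$ model parameters, which is expensive for large models.

Mehra and Hamm (2019) replaced the training problem by its $d$ stationarity equations and penalized their violation. Shi and Gu (2021) observed that these equations can be sampled just as data are. Their method, DSGPHO, draws one validation instance and one constraint per iteration, and they give an $O(1/\sqrt K)$ rate when the upper-level objective and all constraints are convex.

A cheaper iteration helps only if the number of iterations does not grow to compensate. The underlying question is therefore how many constraints must be evaluated *in total*. We study it in the standard setting of bilevel theory, where the lower level is strongly convex and the hyper-objective may be nonconvex.

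Call $d$ constraint evaluations a *pass*. Existing bounds give $O(\epsilon^{-2})$ passes, and ordinary variance reduction does not improve them. Sampling a constraint can inflate the smoothness constant by $\sqrt d$, which cancels the usual gain. Moreover, the trained model and the multipliers change with every hyperparameter update, and correcting them appears to need another pass.

We overcome both obstacles and show that the answer is governed by the number $m$ of hyperparameters. Table 1 summarizes the results. Our main lower bounds hold under the size condition

$$\min\{\epsilon^2m,\ d\}\ge C\log(d/\epsilon).\tag{1}$$

| Algorithms | Range | Passes |
|---|---|---|
| Implicit differentiation (Ji, Yang, and Liang 2021) | all $m,d$ | $O(\epsilon^{-2})$ |
| Deterministic, or using only whole passes | (1) | $\Theta(\epsilon^{-2})$ |
| Randomized | (1), $d\le m$ | $\Theta(\epsilon^{-2})$ |
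| Randomized | (1), $m\le d\le m/\epsilon$ | $\Theta(\sqrt{m/d}\,\epsilon^{-2})$ |
| Randomized | (1), $d\ge m/\epsilon$ | $\Theta(\epsilon^{-3/2})$ |
| Randomized | $m\ge C\epsilon^{-4/3}\log\frac1\epsilon$, $d\ge\epsilon^{-30m}$ | $\Theta(\epsilon^{-4/3})$ |

Table 1: Constraint evaluations needed for an $\epsilon$-stationary point, divided by $d$. All rows after the first are proved here.

**Contributions**

1. We propose a doubly stochastic tangent Lagrangian method (DSTL). To our knowledge, it is the first method that needs polynomially fewer than $\epsilon^{-2}$ passes under the standard assumptions, which do not make the hyper-objective twice differentiable.
2. We prove a matching lower bound, with no logarithmic gap. It holds even if the upper-level objective is given for free and the lower-level Hessian is the identity. We also show that randomization is necessary for the saving.
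3. We show that the optimal exponent changes from $3/2$ to $4/3$ for extremely large models.

## Related Works

In this section, we review the closest results and the origins of our tools.

Ghadimi and Wang (2018) and Ji, Yang, and Liang (2021) established rates in the nonconvex–strongly-convex setting. Sampling of *data* is now well understood (Dagréou et al. 2024; Pan and Yang 2026; Zhou and Niu 2026), but each lower-level oracle call there involves all $d$ coordinates. Cubic Newton methods reach about $\epsilon^{-3/2}$ iterations (Yang et al. 2026; Bi et al. 2026). They require a hyper-objective with a Lipschitz Hessian, which we do not assume.

Constraint sampling has been analyzed for convex programs (Xu 2020; Shi and Gu 2021), and Jacobian rows have been sampled in Gauss–Newton methods (Bellavia, Malaspina, and Morini 2023). Reusing one expensive evaluation throughout a small ball appears in Carmon et al. (2021) and Doikov, Chayti, and Jaggi (2023).

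Our algorithms use several known ideas. Minimizing a Lagrangian over linearized constraints goes back to Robinson (1972). Errors that factor into a primal and a dual part are familiar from adjoint correction (Pierce and Giles 2000). We also use recursive gradient estimates (Nguyen et al. 2017; Fang et al. 2018) and squared-magnitude sampling (Clarkson, Hazan, and Woodruff 2012). Lemma 4 combines the merit function of Fletcher (1970) with the repeated sparsification of Bravyi et al. (2021).

Our lower bounds follow the chain principle of Carmon et al. (2020), with different hard functions. They hide information by the coset coding of Ozarow and Wyner (1984). The deterministic adversary adapts an idea of Woodworth and Srebro (2016).

## Preliminaries

In this section, we specify the problem and the cost model.

### Bilevel Hyperparameter Optimization

Let $u\in\mathbb R^m$ be the hyperparameters and $v\in\mathbb R^d$ the model parameters. Write $w=(u,v)$ and $s=\min\{m,d\}$. We minimize

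$$\Phi(u)=f(u,v^*(u)),\qquad v^*(u)=\arg\min_v g(u,v).$$

Equivalently, we minimize $f(w)$ subject to $c(w):=\nabla_vg(w)=0$. Denote the Jacobian of $c$ by $J=[A\ \ H]$, where $H=\nabla^2_{vv}g$. Unmarked norms are Euclidean or operator norms. We scale $g$ to have strong convexity constant one and fix $L\ge2$.

**Assumption 1.**

- (a) $\nabla f$ is $L$-Lipschitz and $\|\nabla_vf\|\le L$.
- (b) $J$ is $L$-Lipschitz, $\|J\|\le L$, and $H\succeq I$.
- (c) $\|v^*(0)\|\le L$ and $\Phi(0)-\inf\Phi\le L$.

Throughout, $0<\epsilon\le\epsilon_0$. The constants $\epsilon_0$ and $C$, and all implied constants, depend only on $L$. The value of $C$ may change between occurrences.

Define the following functions of $w$:

$$W=-H^{-1}A,\qquad P=\begin{pmatrix}I\\W\end{pmatrix},\qquad z=-H^{-1}\nabla_vf,\qquad \Gamma=P^\top\nabla f.$$

Then $JP=0$, $\|W\|,\|z\|\le L$ and $\|P\|\le2L$. The identity $H_1^{-1}-H_2^{-1}=H_1^{-1}(H_2-H_1)H_2^{-1}$ shows that $H^{-1},W,z,\Gamma$ are $C$-Lipschitz. Implicit differentiation gives $\nabla\Phi(u)=\Gamma(u,v^*(u))$, which is also $C$-Lipschitz. By strong convexity,

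$$\|v-v^*(u)\|\le\|c(w)\|,\qquad \|\Gamma(w)-\nabla\Phi(u)\|\le C\|c(w)\|.\tag{2}$$

### Constraint Queries

A *query* chooses any index $j$ and any point $w$, and receives $c_j(w)$ and $\nabla c_j(w)$. This is the operation that DSGPHO samples. As in the accounting of Shi and Gu, a full lower-level gradient or Hessian-vector product costs $d$ such operations.

Let $Q(m,d,\epsilon)$ be the smallest query budget with which a randomized algorithm returns $\hat u$ satisfying $\mathbb E\|\nabla\Phi(\hat u)\|\le\epsilon$ on every instance of Assumption 1. The algorithm is given $f$ in full and has unlimited computation. Define $Q_{\rm det}$ in the same way for deterministic algorithms.

## Proposed Method

In this section, we show how a single pass can serve many hyperparameter updates.

After a pass at a *snapshot* $\bar w=(\bar u,\bar v)$, we move along the solutions of the linearized constraints:

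$$\hat w(u)=\bar w-\big(0,\ H(\bar w)^{-1}c(\bar w)\big)+P(\bar w)(u-\bar u).$$

Since $c(\bar w)+J(\bar w)(\hat w(u)-\bar w)=0$, we have

$$\|\hat w(u)-\bar w\|\le\|c(\bar w)\|+2L\|u-\bar u\|,\qquad \|c(\hat w(u))\|\le\tfrac L2\|\hat w(u)-\bar w\|^2.\tag{3}$$

We freeze a multiplier $\bar z$ and differentiate the Lagrangian $f+\bar z^\top c$ along this affine space. Both the space and the multiplier become stale, but only the product of their errors matters.

**Lemma 1.** *For all $w,\bar w,\bar z$,*

$$P(\bar w)^\top\big(\nabla f(w)+J(w)^\top\bar z\big)-\Gamma(w)=\big(W(\bar w)-W(w)\big)^\top H(w)\big(\bar z-z(w)\big).$$

A snapshot therefore remains $\epsilon$-accurate over a distance of order $\sqrt\epsilon$, while a gradient step has length of order $\epsilon$.

It remains to estimate the constraint term. For $y\in\mathbb R^d\setminus\{0\}$, draw $j_1,\dots,j_b$ independently with probabilities $y_j^2/\|y\|^2$, and set

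$$S_b(y)=\frac1b\sum_{i=1}^b\frac{\|y\|^2}{y_{j_i}}e_{j_i},\qquad S_b(0)=0.$$

Computing $J(w)^\top S_b(y)$ takes at most $b$ queries.

**Lemma 2.** *We have $\mathbb ES_b(y)=y$, and every matrix $M$ with $d$ rows satisfies*

$$\mathbb E\|M^\top(S_b(y)-y)\|^2\le\|y\|^2\|M\|_F^2/b.$$

We apply this to matrices $(J(w)-J(w'))P(\bar w)$, whose rank is at most $s$. Their sampling variance thus scales with $s$ instead of $d$.

The second source of randomness is a validation instance $\xi$ with loss $f_\xi$. For a small constant $\theta=\theta(L)$, set

$$\alpha=\theta\epsilon,\qquad q=\Big\lfloor\min\{\sqrt{d/s},\epsilon^{-1/2}\}\Big\rfloor,\qquad q'=\lceil1/\alpha\rceil,\qquad K=\Big\lceil\frac{2L}{\alpha\epsilon}\Big\rceil.$$

**Algorithm 1: DSTL**

Set $u_0=0$. Starting from $v=0$, iterate $v\leftarrow v-c(u_0,v)/L$ until $\|c(u_0,v)\|\le\alpha$, and set $w_0=(u_0,v)$. For $k=0,\dots,K-1$, using fresh samples:

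1. If $q'$ divides $k$, let $X_k$ be the mean of $q'^2$ samples $\nabla f_\xi(w_k)$. Otherwise, let $X_k$ be $X_{k-1}$ plus the mean of $q'$ samples $\nabla f_\xi(w_k)-\nabla f_\xi(w_{k-1})$.
2. If $q$ divides $k$, make a pass at $\bar w=w_k$ and set
$$\bar P=P(\bar w),\qquad \bar z=-H(\bar w)^{-1}(X_k)_v,\qquad Y_k=0.$$
Otherwise, set
$$Y_k=Y_{k-1}+\bar P^\top\big(J(w_k)-J(w_{k-1})\big)^\top S_{sq}(\bar z).$$
3. Set $G_k=\bar P^\top X_k+Y_k$ and $u_{k+1}=u_k-\alpha G_k/\|G_k\|$, with $0/0=0$.
4. Set $w_{k+1}=\hat w(u_{k+1})$, using the current snapshot.

Return $w_k=(u_k,v_k)$ for a uniformly random $k<K$.

## Convergence Analysis

In this section, we state the upper bounds. All proofs are in the appendix. The validation samples satisfy the usual condition, which includes the exact case $f_\xi=f$.

**Assumption 2.** $\nabla f_\xi$ is unbiased for $\nabla f$, has variance at most $L^2$, and satisfies $\mathbb E\|\nabla f_\xi(w)-\nabla f_\xi(w')\|^2\le L^2\|w-w'\|^2$.

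The next lemma shows that DSTL tracks both the trained model and the hypergradient.

**Lemma 3.** *Under Assumptions 1 and 2, for sufficiently small $\theta$ and every $k$,*

$$\|c(w_k)\|\le\alpha,\qquad \mathbb E\|G_k-\nabla\Phi(u_k)\|\le\epsilon/10.$$

**Theorem 1.** *Under Assumptions 1 and 2, for all $m$ and $d$, DSTL returns $(\hat u,\hat v)$ with $\mathbb E\|\nabla\Phi(\hat u)\|\le\epsilon$ and $\|\hat v-v^*(\hat u)\|\le\epsilon$. It uses $O(\epsilon^{-3})$ validation samples and*

$$O\big(d\epsilon^{-3/2}+\sqrt{ds}\,\epsilon^{-2}\big)$$

*queries. Moreover, $Q_{\rm det}=O(d\epsilon^{-2})$.*

**Remark 1.** The order $\epsilon^{-3}$ is the optimal one for single-level problems in the stochastic model of Arjevani et al. (2023).

**Remark 2.** Suppose each constraint and validation instance involves the $m$ hyperparameters and $O(1)$ model parameters, as in image models with shared local filters. Coordinates of $w_k$ can then be formed on demand. Apart from $m+2$ sparse, well-conditioned linear solves per snapshot, DSTL needs $O(m)$ amortized arithmetic per query or sample, which is the size of one answer. Our analysis takes these solves to be exact.

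For extremely large $d$, we can also correct the multiplier without making a pass. This gives function values to fourth order.

**Lemma 4.** *Under Assumption 1, suppose a pass has been made at $\bar w$, and $\|c(\bar w)\|,\|u-\bar u\|\le r\le1$. Using $f$ and $2\lceil d^{2/3}\rceil$ further queries, one can compute $\hat\Phi(u)$ with*

$$|\mathbb E\hat\Phi(u)-\Phi(u)|\le Cr^4,\qquad \operatorname{Var}\hat\Phi(u)\le Cd^{-1/3}.$$

**Theorem 2.** *If $d\ge\epsilon^{-30m}$, then $Q(m,d,\epsilon)=O(d\epsilon^{-4/3})$.*

## Lower Bounds

In this section, we show that these rates cannot be improved.

**Theorem 3.** *If (1) holds with a sufficiently large constant, then*

$$Q(m,d,\epsilon)=\Theta\big(d\epsilon^{-3/2}+\sqrt{ds}\,\epsilon^{-2}\big),\qquad Q_{\rm det}(m,d,\epsilon)=\Theta(d\epsilon^{-2}).$$

*A randomized algorithm that queries all $d$ constraints at every point it visits also needs $\Omega(d\epsilon^{-2})$ queries.*

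Each hard instance is a chain of links. A link is a narrow trench in a hidden direction, and its entrance is opened by a key that encodes this direction. An algorithm must read a constant fraction of the constraints to learn anything from the key.

The number of links is limited by how quickly smooth constraints can switch between keys. A key stored in the model parameters needs a distance of order $\sqrt\epsilon$. A key acting on the hyperparameters needs a distance of order $\epsilon\sqrt{d/s}$. Since the objective falls at a rate of order $\epsilon$, these two choices give the two terms.

**Theorem 4.** *If $m\ge C\epsilon^{-4/3}\log(1/\epsilon)$ with a sufficiently large constant, and $d\ge\epsilon^{-3}$, then $Q(m,d,\epsilon)=\Omega(d\epsilon^{-4/3})$.*

**Remark 3.** Under (1), sampling saves a factor of order exactly $\min\{\sqrt{d/s},\epsilon^{-1/2}\}$. It never removes the dependence on $d$. This does not contradict Shi and Gu, whose assumptions differ. Theorem 2 shows that the dependence on $d$ in the requirement on $m$ in (1) cannot be dropped.

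## Conclusion

We determined the value of constraint sampling for nonconvex bilevel hyperparameter optimization in the ranges of Table 1. As the model grows relative to the number of hyperparameters, the optimal number of passes falls from $\epsilon^{-2}$ to $\epsilon^{-3/2}$ and finally to $\epsilon^{-4/3}$.

These are query bounds. They imply no speedup for dense models in which one Hessian row costs as much as a Hessian-vector product. The ranges of $m$ outside Table 1 and the optimal dependence on $L$ remain open.

## Appendix

### Proofs of Lemmas 1–3

*Proof of Lemma 1.* Since $J(w)P(w)=0$, we have $\Gamma(w)=P(w)^\top(\nabla f(w)+J(w)^\top\bar z)$. The matrices $P(\bar w)$ and $P(w)$ differ only in their lower blocks, and the $v$-part of $\nabla f(w)+J(w)^\top\bar z$ is $H(w)(\bar z-z(w))$. ∎

*Proof of Lemma 2.* One draw has mean $y$ and second-moment matrix $\|y\|^2\sum_{j:y_j\ne0}e_je_j^\top$. Hence the covariance of $S_b(y)$ is at most $\|y\|^2I/b$. ∎

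*Proof of Lemma 3.* Here $C$ is independent of $\theta\le1$. Note that $q^2\alpha\le\theta$.

Suppose $\|c(\bar w)\|\le\alpha$ at a snapshot. By (3), each of the next $q$ steps in $w$ has length at most $3L\alpha$, and the resulting points satisfy

$$\|w_k-\bar w\|\le3Lq\alpha,\qquad \|c(w_k)\|\le\tfrac92L^3\theta\alpha\le\alpha.$$

Induction proves the first claim.

After a restart, $X_k-\nabla f(w_k)$ is a sum of martingale differences. The first has second moment at most $L^2\alpha^2$. Each of the fewer than $q'$ others has second moment at most $9L^4\alpha^2/q'$. Thus

$$\mathbb E\|X_k-\nabla f(w_k)\|^2\le C\alpha^2,\qquad \mathbb E\|\bar z-z(\bar w)\|^2\le C\alpha^2,\qquad \mathbb E\|\bar z\|^2\le C.$$

Similarly, $Y_k-\bar P^\top J(w_k)^\top\bar z$ vanishes at the snapshot and has martingale increments until the next one. The matrix $(J(w_k)-J(w_{k-1}))\bar P$ has rank at most $s$ and norm at most $6L^3\alpha$. Lemma 2 gives

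$$\mathbb E\|Y_k-\bar P^\top J(w_k)^\top\bar z\|^2\le q\cdot\frac{Cs\alpha^2}{sq}=C\alpha^2.$$

By Lemma 1,

$$\begin{aligned}G_k-\nabla\Phi(u_k)={}&\bar P^\top(X_k-\nabla f(w_k))+\big(Y_k-\bar P^\top J(w_k)^\top\bar z\big)\\&+(W(\bar w)-W(w_k))^\top H(w_k)(\bar z-z(w_k))\\&+\big(\Gamma(w_k)-\nabla\Phi(u_k)\big).\end{aligned}$$

The first two terms have expected norm at most $C\alpha$. The third has expected norm at most $Cq\alpha(q\alpha+\alpha)\le C\alpha$. The last is at most $C\alpha$ by (2). Choosing $\theta$ small finishes the proof. ∎

### Proof of Theorem 1

Smoothness of $\Phi$ gives

$$\Phi(u_{k+1})\le\Phi(u_k)-\alpha\|\nabla\Phi(u_k)\|+2\alpha\|G_k-\nabla\Phi(u_k)\|+C\alpha^2.$$

Summing and applying Lemma 3, we obtain, for small $\theta$ and any $K\ge1$,

$$\frac1K\sum_{k<K}\mathbb E\|\nabla\Phi(u_k)\|\le\frac{\Phi(u_0)-\mathbb E\Phi(u_K)}{K\alpha}+\frac\epsilon4.\tag{4}$$

For our choice of $K$ this is at most $3\epsilon/4$. The bound on $\hat v$ follows from (2).

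The initialization contracts by a factor $1-1/L$ and takes $O(\log(1/\epsilon))$ passes. Each block of $q$ iterations uses at most $d+2sq^2\le3d$ queries. Since $1/q\le2(\sqrt{s/d}+\sqrt\epsilon)$, the total $O(dK/q)$ is as claimed. The number of validation samples is $O(Kq'+q'^2)=O(\epsilon^{-3})$.

For $Q_{\rm det}$, take $q=1$ and $f_\xi=f$, and return the iterate with the smallest $\|G_k\|$. Its gradient norm is at most $3\epsilon/4+2\epsilon/10<\epsilon$. ∎

### Proofs of Lemma 4 and Theorem 2

*Proof of Lemma 4.* Write $w=(u,v)=\hat w(u)$ and $\bar z=z(\bar w)$. By (3), $\|w-\bar w\|\le Cr$ and $\|c(w)\|\le Cr^2$. By (2), $\delta=v^*(u)-v$ has norm at most $Cr^2$. Expanding $c$ gives $H(w)\delta=-c(w)+O(r^4)$, and expanding $f$ then gives

$$\Phi(u)=f(w)+z(w)^\top c(w)+O(r^4).$$

We also have

$$z(w)=\bar z-H(w)^{-1}\big(\nabla_vf(w)+H(w)\bar z\big).$$

The vector in parentheses equals $H(w)(\bar z-z(w))=O(r)$. Replacing $H(w)^{-1}$ by the known matrix $H(\bar w)^{-1}$ therefore changes the right side by $O(r^2)$.

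With $b=\lceil d^{2/3}\rceil$, compute successively

$$\zeta=\bar z-H(\bar w)^{-1}\big(\nabla_vf(w)+H(w)S_b(\bar z)\big),\qquad \hat\Phi(u)=f(w)+S_b(\zeta)^\top c(w).$$

Each step takes at most $b$ queries, since $H$ is symmetric. We have $\mathbb E\zeta=z(w)+O(r^2)$, which proves the bias bound. Lemma 2 gives $\operatorname{Var}(\zeta^\top c(w))\le C/b$ and $\mathbb E\|\zeta\|^2\le C(1+d/b)$. Applying it again, conditionally on $\zeta$, yields

$$\operatorname{Var}\hat\Phi(u)\le C(1/b+d/b^2)\le Cd^{-1/3}.\qquad∎$$

*Proof of Theorem 2.* Let $r=\vartheta\epsilon^{1/3}$ for a small constant $\vartheta(L)$. Initialize as in DSTL, so that $\bar u=0$ and $\|c(\bar w)\|\le r$. Perform at most $I=\lceil20L/(\epsilon r)\rceil$ of the following rounds.

1. Make a pass at $\bar w$.
2. Take an $r^4$-net of the ball $\|u-\bar u\|\le r$ that contains $\bar u$ and has at most $(3/r^3)^m\le\epsilon^{-2m}$ points. Compute $\hat\Phi$ on it, and let $u^+$ be a minimizer.
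3. If $\hat\Phi(u^+)\le\hat\Phi(\bar u)-\epsilon r/10$, replace $\bar w$ by $\hat w(u^+)$. Otherwise stop.

By (3), $\|c(\bar w)\|\le r$ is preserved. Because $d\ge\epsilon^{-30m}$, each round uses at most $2d$ queries. By Chebyshev's inequality, all estimates lie within $r^4$ of their conditional means, except with probability at most

$$CI\epsilon^{-2m}r^{-8}d^{-1/3}\le\epsilon^3.$$

Assume this good event. All estimation errors are then at most $Cr^4\le\epsilon r/100$, for small $\vartheta$. Every move lowers $\Phi$ by at least $0.08\,\epsilon r$, so the procedure stops in step 3.

At that point, smoothness gives $\|\nabla\Phi(\bar u)\|^2\le C(\Phi(\bar u)-\inf\Phi)\le C$. Hence $\Phi$ is $C$-Lipschitz on the last ball, and the stopping test implies $\Phi\ge\Phi(\bar u)-\epsilon r/5$ throughout that ball.

Finally, run DSTL from $\bar w$ with $f_\xi=f$ and $K=\lfloor r/\alpha\rfloor$. This takes $O(\epsilon^{-2/3})$ passes. Its iterates remain in the ball, so (4) bounds the expected gradient norm by $2\epsilon/5+\epsilon/4$.

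Even outside the good event, $\|\hat u\|\le(I+1)r$, so $\|\nabla\Phi(\hat u)\|\le C/\epsilon$. That case adds at most $C\epsilon^2\le\epsilon/4$ to the expectation. The total cost is $O(dI)=O(d\epsilon^{-4/3})$. ∎

### Building Blocks for the Lower Bounds

All hard instances have $g=\frac12\|v-h(u)\|^2$. Thus $v^*=h$, and a query reveals only $h_j(u)$ and $\nabla h_j(u)$. Unused hyperparameters are ignored, and unused components of $h$ are zero.

It suffices to satisfy Assumption 1 with some absolute constant $L_0\ge1$. Indeed, replacing $h$ by $h/L_0$ and $f(u,v)$ by $L_0^{-3}f(u,L_0v)$ gives $L=2$ and divides $\Phi$ by $L_0^3$. From now on, constants are absolute, and derivatives are measured as multilinear maps.

Fix a smooth nondecreasing function $\gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Since $1-\gamma$ is nonnegative with bounded second derivative, $\gamma'^2\le C(1-\gamma)$. For $R\ge1$, put

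$$\phi(x)=\int_{-4}^x\gamma(\tau+4)\gamma(2-\tau)\,d\tau,\qquad \psi(x)=\int_0^x\gamma(\tau)\gamma(2R+1-\tau)\,d\tau.$$

Both have slopes in $[0,1]$ and bounded second derivatives. We have $0\le\phi\le6$, with $\phi'=1$ on $[-3,1]$. Also $0\le\psi\le2R+1$, with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,2R]$.

For $p\in\mathbb R^n$ and $a\in\mathcal A=\{\pm n^{-1/2}\}^n$, define

$$\nu(p)=\sqrt{1+\|p\|^2},\qquad x_a(p)=a^\top p-\nu(p)/2.$$

Then $\frac12\le\|\nabla x_a\|\le\frac32$, $\|\nabla^2x_a\|\le1/(2\nu)$, and $x_a\le\nu/2$.

**Lemma 5.** *(a) For fixed $p$ and uniform $a\in\mathcal A$, $\Pr(x_a(p)\ge0)\le e^{-n/8}$.*

*(b) If $\eta\ge4$, or if $\eta\ge0$ and $x_a(p)<-3$, then $\|\nabla\nu(p)-\eta\nabla x_a(p)\|>1/2$.*

*Proof.* The event in (a) implies $a^\top p>\|p\|/2$, so Hoeffding's inequality applies.

In (b), if $\eta\ge4$, the norm is at least $\eta/2-1\ge1$. If $x_a(p)<-3$, then $\|p\|>1$, because $x_a(0)=-1/2$. Moreover, $p^\top\nabla x_a=x_a+1/(2\nu)<0$. The component of the vector along $p$ is therefore at least $\|p\|/\nu>1/2$. ∎

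Given $a_1,\dots,a_T\in\mathcal A$ and $p=(p_1,\dots,p_T)\in(\mathbb R^n)^T$, write

$$x_t=x_{a_t}(p_t),\qquad \gamma_t=\gamma(x_t/R-1),\qquad \pi_t=\gamma_1\cdots\gamma_{t-1}(1-\gamma_t).$$

These weights select the first unfinished link. Their smoothness does not deteriorate with $T$.

**Lemma 6.** *If $M_1,\dots,M_T$ are matrices of equal size and norm at most one, then $M(p)=\sum_t\pi_tM_t$ satisfies $\|M\|\le1$, $\|DM\|\le C/R$ and $\|D^2M\|\le C/R^2$.*

*Proof.* Consider independent trials with success probabilities $\gamma_t$. Then $M$ is the expectation of the matrix indexed by the first failure, taken as zero if no trial fails. It is affine in each $\gamma_t$, and for $i<t$,

$$\Big\|\frac{\partial M}{\partial\gamma_t}\Big\|\le2\prod_{j<t}\gamma_j,\qquad \Big\|\frac{\partial^2M}{\partial\gamma_i\partial\gamma_t}\Big\|\le2\prod_{j<t,\,j\ne i}\gamma_j.$$

Let $\partial_t$ denote differentiation in $x_t/R$. Then $\|\partial_t^2M\|\le C$, and $\gamma'^2\le C(1-\gamma)$ gives

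$$\sum_t\|\partial_tM\|^2\le C\sum_t\pi_t\le C,$$

$$\sum_{i<t}\|\partial_i\partial_tM\|^2\le C\sum_{i<t}(1-\gamma_i)(1-\gamma_t)\prod_{j<t,\,j\ne i}\gamma_j\le C.$$

The last summands are the probabilities that the first two failures occur at $i$ and $t$. By Cauchy–Schwarz, the first two derivatives of $M$ in the variables $x_t/R$ are bounded.

Now apply the chain rule. The map $p\mapsto(x_t/R)_t$ has derivative of norm at most $3/(2R)$. Wherever $\partial_tM\ne0$, we have $x_t>R$, so $\|\nabla^2x_t\|/R\le1/(4R^2)$. These Hessians act on separate blocks, and the bounds follow. ∎

The next lemma supplies the keys.

**Lemma 7.** *If $\ell\ge C(n+\log T)$, there are disjoint nonempty sets $\mathcal K_{t,a}\subset\{\pm\ell^{-1/2}\}^\ell$, for $t\le T$ and $a\in\mathcal A$, with two properties. Distinct points of their union are at distance at least one. Any $\lfloor\ell/400\rfloor$ coordinates of a uniform element of $\mathcal K_{t,a}$ have independent uniform signs.*

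*Proof.* Let $k=\lfloor\ell/20\rfloor$, and draw $U,V\in\mathbb F_2^{\ell\times k}$ uniformly. By Hoeffding's inequality, the probability that some $U\beta+V\beta'$ with $(\beta,\beta')\ne0$ has weight below $\ell/4$ is at most $2^{\ell/10}e^{-\ell/8}$. The probability that some nonempty set of at most $\ell/400$ rows of $V$ sums to zero is at most $(400e)^{\ell/400}2^{-k}\le2^{\ell/30-k}$.

For large $\ell$, fix $U,V$ for which neither event occurs. Encode $(t,a)$ injectively as $\beta\in\mathbb F_2^k$. Let $\mathcal K_{t,a}$ consist of the normalized sign vectors of $U\beta+V\beta'$, as $\beta'$ varies. The weight bound gives the separation, and the linear independence of the rows gives the uniformity. ∎

### The Hard Instances

Let $R_0$ be a large constant and set

$$\lambda=8\epsilon,\qquad R_0\le R\le R_0\lambda^{-1/2},\qquad T=\Big\lfloor\frac1{\lambda^2R}\Big\rfloor,\qquad n=\lceil8\ln(4dT^2)\rceil.$$

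Under (1), $Tn\le m/2$, and Lemma 7 applies to both key lengths used below. Define

$$\Lambda(p,y)=\sum_{t,a}\ \sum_{\sigma\in\mathcal K_{t,a}}\gamma\big(2-16\|y-\sigma\|^2\big)\,\phi(x_a(p_t)).$$

The summands have disjoint supports in $y$. Hence $\Lambda$ and its first two derivatives are bounded, and $\|\nabla_p\Lambda\|\le3/2$. If $y$ is within $1/4$ of a point of $\mathcal K_{t,a}$, then $\Lambda(p,y)=\phi(x_a(p_t))$.

Link $t$ has a hidden direction $a_t$ and a key $\sigma_t\in\mathcal K_{t,a_t}$. Put $\kappa(p)=\sum_t\pi_t\sigma_t$. Split $v=(v_0,\tilde v)\in\mathbb R\times\mathbb R^{d-1}$ and $h=(h_0,\tilde h)$, and let

$$h_0=-20\lambda^2\sum_t\psi(x_t).$$

**Family I.** Take $\ell=d-1$, $R=\lambda^{-1/2}$ and $u=\lambda p$. Set

$$\tilde h=\lambda\kappa(p),\qquad f=v_0+\lambda^2\Big[\sum_t\nu(p_t)-4\Lambda(p,\tilde v/\lambda)\Big].$$

**Family II.** Take $\ell=\min\{\lfloor m/2\rfloor,d-1\}$ and $u=\lambda(p,y)$, with $y\in\mathbb R^\ell$. Fix a unit vector $\omega\in\mathbb R^{d-1}$. Link $t$ also has a matrix $E_t\in\mathbb R^{(d-1)\times\ell}$ satisfying

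$$E_t^\top\omega=\sigma_t,\qquad \|E_t\|\le R.\tag{5}$$

Let $\rho(y)=y/\nu(y/R)$. Then $\|\rho(y)\|\le\min\{R,\|y\|\}$, $\|D\rho\|\le1$, $D\rho(0)=I$ and $\|D^2\rho\|\le C/R$. With a constant $\mu\ge8(1+4\sup\|\nabla_y\Lambda\|)$, chosen before $R_0$, set

$$\tilde h=\lambda^2\sum_t\pi_tE_t\rho(y),\qquad f=v_0-\mu\,\omega^\top\tilde v+\lambda^2\Big[\sum_t\nu(p_t)-4\Lambda(p,y)+\frac\mu2\|y\|^2\Big].$$

In both families, $f$ does not depend on the hidden data.

**Lemma 8.** *Both families satisfy Assumption 1 with an absolute constant. Moreover, $\|\nabla\Phi(u)\|\ge4\epsilon$ whenever $x_T<0$.*

*Proof.* We first check the assumption. The function $h_0$ has gradient norm at most $30\lambda\sqrt T\le30$ and a bounded block-diagonal Hessian. By Lemma 6, the first two derivatives of $\tilde h$ in $u$ are bounded by $C/R$ and $C/(\lambda R^2)$ in Family I. By Lemma 6 and the product rule, they are bounded by $C\lambda R$ and $C$ in Family II. All these quantities are bounded. The bounds on $f$ follow from those on $\nu$ and $\Lambda$, and $\|h(0)\|\le\lambda$.

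Write $\Phi(u)=\lambda^2F(u/\lambda)$. Then

$$F=\sum_t\big[\nu(p_t)-20\psi(x_t)\big]-4\Lambda(p,y)+F_1.$$

In Family I, $y$ stands for $\kappa(p)$ and $F_1=0$. In Family II, $F_1=\mu(\|y\|^2/2-\kappa(p)^\top\rho(y))\ge-\mu/2$. Therefore $\Phi(0)-\inf\Phi\le C\lambda^2(TR+1)\le C$.

Now suppose that $x_T<0$ and $\|\nabla F\|<1/2$. We claim that $\|y-\kappa(p)\|\le1/4$. This is trivial in Family I. In Family II, the bound on $\nabla_yF$ gives $\|y-D\rho(y)^\top\kappa(p)\|\le1/8$. Hence $\|y\|\le9/8$ and $\|D\rho(y)-I\|\le C/R\le1/8$, which proves the claim.

In both families,

$$\nabla_{p_t}F=\nabla\nu(p_t)-20\psi'(x_t)\nabla x_t-4\nabla_{p_t}\Lambda(p,y)+(D_{p_t}\kappa)^\top\delta,$$

where $\delta$ is $-4\nabla_y\Lambda$ or $-\mu\rho(y)$, respectively. The last term has norm at most $C/R\le1$.

Let $t$ be the first index with $x_t\le2R$. If $x_t\ge1$, the displayed vector has norm at least $10-1-6-1=2$.

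If $x_t<1$, then $\kappa=\sigma_t$ near $p$, and $\|y-\sigma_t\|\le1/4$. The vector becomes

$$\nabla\nu(p_t)-\eta\nabla x_t,\qquad \eta=20\psi'(x_t)+4\phi'(x_t)\ge0.$$

Here $\eta\ge4$ unless $x_t<-3$, so its norm exceeds $1/2$ by Lemma 5(b).

Both cases are contradictions. Thus $\|\nabla\Phi\|\ge\lambda/2=4\epsilon$. ∎

### Proof of Theorem 3

The upper bounds are in Theorem 1. For the lower bounds, divide the queries into $T$ consecutive stages of equal length. Pad a shorter run with dummy queries, and treat the output as the last query of stage $T$.

The *truncated answer* in stage $t$ is obtained by replacing $\psi(x_\tau)$ and $\gamma_\tau$ by zero for every $\tau\ge t$. For constraint $j$, it depends only on the links before $t$ and on row $j$ of $\sigma_t$ (Family I) or $E_t$ (Family II). It equals the true answer whenever

$$x_\tau<0\quad\text{for all }\tau\ge t.\tag{6}$$

**Randomized algorithms.** Draw the links independently, with $a_t$ uniform in $\mathcal A$ and $\sigma_t$ uniform in $\mathcal K_{t,a_t}$.

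In Family II, let $B=\lfloor(d-1)/\ell\rfloor$ and $R=R_0\sqrt B$. We use this choice only when $B\le1/\lambda$. Divide $\ell B$ rows into $\ell$ groups of size $B$, and let $\omega$ equal $(\ell B)^{-1/2}$ on these rows. For each link, independently mark one uniform row in each group. The marked row of group $i$ in $E_t$ is $\sqrt{\ell B}\,\sigma_{t,i}e_i^\top$, and all other rows vanish. Then $\|E_t\|=\sqrt B$, and (5) holds.

In Family I, put $B=1$ and regard every row as marked. In both families, a truncated answer reads a sign of $\sigma_t$ only when the queried row is marked.

Give each stage $N_0=\lfloor\ell B/10^4\rfloor$ queries. Simulate the algorithm with truncated answers, with one modification: after $\lfloor\ell/400\rfloor$ distinct signs of $\sigma_t$ have been read in stage $t$, replace any further signs in that stage by $+$. We bound the probabilities of two bad events.

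*The modification is used.* Fix the algorithm's randomness and all hidden data except the marks of link $t$. Earlier stages do not depend on these marks. At most $2N_0/B\le\ell/5000$ groups receive $B/2$ or more queries in stage $t$.

Before a group has received that many queries, each query discovers its mark with conditional probability at most $2/B$. The number $Z$ of such discoveries satisfies

$$\mathbb E2^Z\le(1+2/B)^{N_0}\le e^{\ell/5000},\qquad \Pr(Z\ge\ell/500)\le e^{-\ell/1000}.$$

Since $1/500+1/5000<1/400$, the modification is used in some stage with probability at most $Te^{-\ell/1000}\le1/4$.

*Some query violates (6).* Fix the algorithm's randomness, the links before $t$, and the marks of link $t$. Stage $t$ is then a decision tree that reads at most $\lfloor\ell/400\rfloor$ signs of $\sigma_t$. By Lemma 7, a leaf at depth $k$ has probability $2^{-k}$, whatever $a_t,\dots,a_T$ are. The queries of the stage are therefore independent of these directions. By Lemma 5(a), some query in some stage violates (6) with probability at most $dT^2e^{-n/8}\le1/4$.

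Outside these two events, the simulated and true runs coincide, and the output has $x_T<0$. By Lemma 8, an algorithm with fewer than $N_0T$ queries has $\mathbb E\|\nabla\Phi(\hat u)\|\ge2\epsilon$ on average over the instances, and hence on one of them.

In Family I, $N_0T=\Omega(d\epsilon^{-3/2})$. In Family II, $\ell=\Theta(s)$ and $\ell B=\Theta(d)$, so

$$N_0T=\Omega(\ell\sqrt B\,\epsilon^{-2})=\Omega(\sqrt{ds}\,\epsilon^{-2}).$$

In the excluded case $B>1/\lambda$, we have $s=O(\epsilon d)$, so Family I already gives this bound.

**Whole passes.** Use the random Family II with $B=1$ and $R=R_0$. Let each stage be one pass with truncated answers, and let the output be the point of stage $T$. The point of stage $t$ depends only on earlier links. By Lemma 5(a), (6) holds throughout with probability at least $3/4$. Thus $T=\Omega(\epsilon^{-2})$ passes are needed.

**Deterministic algorithms.** Use Family II with $R=R_0$, $\omega=\mathbf 1/\sqrt{d-1}$, and stages of $\lfloor(d-1)/2\rfloor$ queries. In stage $t$, give truncated answers in which the queried row of $E_t$ is zero.

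At the end of the stage, choose $a_t$ so that $x_t<0$ at every query made so far. This is possible because $dTe^{-n/8}<1$. Choose any $\sigma_t\in\mathcal K_{t,a_t}$. Let $\mathcal S_t$ be the set of rows of $\tilde h$ not queried in this stage, and set

$$E_t=\frac{\sqrt{d-1}}{|\mathcal S_t|}\,\mathbf 1_{\mathcal S_t}\sigma_t^\top.$$

Then $\|E_t\|\le\sqrt2$, and (5) holds. Every query satisfies (6), so all answers agree with the final instance. Lemma 8 shows that $\Omega(dT)=\Omega(d\epsilon^{-2})$ queries are needed. ∎

### Proof of Theorem 4

Here we hide each whole link in a single constraint. Set $r=2\epsilon^{1/3}$, $T=\lfloor r^{-4}\rfloor$, $n=\lceil16\ln(4T)\rceil$ and $u=rp$. By hypothesis, $Tn\le m$. Draw all $a_t\in\mathcal A$ and $j_t\in\{1,\dots,d\}$ independently and uniformly. With $x_0=1$, define

$$h=r^2\sum_t\gamma(x_{t-1})\big(2+\phi(x_t)\big)e_{j_t},\qquad f=r^4\sum_t\nu(p_t)-\|v\|^2\gamma(65-\|v\|^2).$$

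Suppose the $j_t$ are distinct. Each component of $h$ involves at most two blocks, and each block occurs in at most two components. Hence $\|Dh\|,\|D^2h\|\le C$. Also $\|h\|^2\le64r^4T\le64$. Thus Assumption 1 holds with an absolute constant, and

$$\Phi=r^4\sum_t\Big[\nu(p_t)-\gamma(x_{t-1})^2\big(2+\phi(x_t)\big)^2\Big].$$

If $x_T<0$, take the first $t\ge1$ with $x_t\le1$. Block $t$ of $\nabla\Phi$ has the form $r^3(\nabla\nu(p_t)-\eta\nabla x_t)$, where $\eta\ge4\phi'(x_t)$. Lemma 5(b) gives $\|\nabla\Phi\|\ge r^3/2=4\epsilon$.

Now simulate an algorithm with at most $dT/8$ queries. Stage $t$ ends when index $j_t$ is queried during that stage, and link $t$ is then revealed. Each answer includes only the terms of $h$ revealed so far.

Given the simulated past in stage $t$, the variables $a_t,\dots,a_T$ and $j_{t+1},\dots,j_T$ remain independent and uniform. An answer can be wrong only if, for some $\tau>t$, the queried index is $j_\tau$ and $x_{\tau-1}>0$. By Lemma 5(a), the total probability of a wrong answer is at most

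$$\frac{dT}8\cdot\frac{Te^{-n/8}}d\le\frac1{128}.$$

Given the earlier stages, each stage ends within $d/2$ queries with probability at most $1/2$. To finish all stages within the budget, more than $3T/4$ of them must be this short. By Hoeffding's inequality, that has probability at most $e^{-T/8}$.

If stage $T$ is unfinished, the output has $x_T\ge0$ with conditional probability at most $e^{-n/8}$. Finally, the $j_t$ fail to be distinct with probability at most $T^2/d\le\epsilon^{1/3}$.

For small $\epsilon$, these four probabilities sum to less than $1/2$. Some instance with distinct $j_t$ therefore has $\mathbb E\|\nabla\Phi(\hat u)\|\ge2\epsilon$. Hence $Q>dT/8=\Omega(d\epsilon^{-4/3})$. ∎
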